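# Random density matrices: Exact moments, a beta law and Gaussian fluctuations for the fidelity and the Bures distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean and variance of the squared Bures distance are known exactly for Hilbert–Schmidt random states. We obtain every moment of the root fidelity as a finite sum, for a fixed state and a random state and for two independent random states. Each random state may follow the Hilbert–Schmidt or the Bures–Hall measure, with dimension $n$ and environment parameter $m\ge n$. For a Bures–Hall state and an independent Hilbert–Schmidt state with the same $m$, we show that the fidelity is exactly beta distributed. For any two independent states from these ensembles, we prove that the standardized squared Bures distance becomes Gaussian as $n\to\infty$, however the parameters $m_1,m_2\ge n$ vary. Its $r$th cumulant is $O(n^{2-r})$ uniformly in these parameters, and this order cannot be improved. We also determine the limiting mean and variance when $m_1$ and $m_2$ are proportional to $n$.

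## I. Introduction

Many tasks in quantum information are judged by how close one state is to another. A standard choice for this purpose is the Bures distance, which is Riemannian and does not increase under quantum channels [1–3]. For density matrices $\rho_1$ and $\rho_2$, it is given in terms of the fidelity $\mathcal F$ by

$$
d_B^2=2-2f,\qquad f=\sqrt{\mathcal F}=\operatorname{tr}\sqrt\chi,\qquad \chi=\sqrt{\rho_1}\,\rho_2\sqrt{\rho_1}. \tag{1}
$$

To decide whether an observed distance is unusual, one needs its distribution for generic states. The two most common models of a generic mixed state are the Hilbert–Schmidt (HS) and Bures–Hall (BH) ensembles [4–6].

Laha, Aggarwal and Kumar [7] calculated $\langle f\rangle$, and hence $\langle d_B^2\rangle$, for a fixed state and an HS state, and for two HS states. They proposed two further problems: higher moments and distributions, and the BH ensemble. Laha and Kumar [8] then found the variance in the HS case, and compared gamma and Gaussian approximations with simulations.

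Earlier, Życzkowski and Sommers [9] had given a determinantal generating function for the moments of $f$ between two HS states with equal environments. For the Bures measure, they treated two qubits and the cases where one state is pure or maximally mixed. Square-root statistics relevant to the last case were studied further in Ref. [10]. The limit $\langle f\rangle\to3/4$ for two HS states with $m=n$ is from Ref. [11], and limiting spectral densities of products involving Bures matrices appear in Refs. [12,13].

In this work we address both problems of Ref. [7]. The results are as follows.

1. We give all moments of $f$ in every dimension, for a fixed state and an HS or BH state, and for any two independent HS or BH states (Theorems 1 and 2). The mean and variance formulas of Refs. [7,8] correspond to the first two moments in the HS case.
2. For independent BH and HS states with the same environment parameter $m\ge n$, the fidelity has the law $\mathrm{Beta}\big(nm-\frac{n^2-1}2,\frac{n^2-1}2\big)$. If the HS parameter is larger by an integer, this density is multiplied by a polynomial (Theorem 3).
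3. For two independent HS or BH states, we bound every cumulant of $f$ and prove a central limit theorem, uniformly over all environment parameters $m_1,m_2\ge n$ (Theorem 4). One of the two states may also be maximally mixed.

Our tools have the following origins. The use of the Gelfand–Naimark product formula for random matrix products is due to Kieburg and Kösters [14]. Pfaffian evaluations of BH integrals were developed by Forrester and Kieburg [15]. Nested contour integrals for iterated difference operators come from Borodin and Corwin [16], and Gorin and Sun [17] used difference operators to prove Gaussian fluctuations for matrix products. Central limit theorems for smooth linear statistics of Ginibre products are also known [18,19].

Three features require additional work here. The square root is singular at the edge of the spectrum when $m=n$. The BH ensemble has an extra pair interaction. Finally, the trace constraint cancels the leading fluctuations when $m\gg n$.

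Section II contains the moment formulas, Sec. III the beta law, and Sec. IV the Gaussian limit. Section V summarizes the results. The longer calculations are in the Appendices.

## II. Moments of the root fidelity for random density matrices

Let $n\ge2$, let $m\ge n$ be real, and put $\nu=m-n$. We write $(z)_s=\Gamma(z+s)/\Gamma(z)$ and

$$
\Delta(x)=\prod_{i<j}(x_j-x_i),\qquad \Pi(x)=\prod_{i<j}\frac{x_j-x_i}{x_j+x_i}.
$$

A state from $\mathrm{HS}_m$ or $\mathrm{BH}_m$ is $\rho=W/\operatorname{tr}W$. Here $W$ is a unitarily invariant positive definite $n\times n$ matrix whose eigenvalue density is proportional to [4–6]

$$
\begin{aligned}
\mathrm{HS}_m:&\quad \Delta(x)^2\prod_j x_j^{\nu}e^{-x_j}, && N=nm,\\
\mathrm{BH}_m:&\quad \Delta(x)\Pi(x)\prod_j x_j^{\nu-1/2}e^{-x_j}, && N=nm-n^2/2 .
\end{aligned}\tag{2}
$$

By homogeneity, $\operatorname{tr}W$ is independent of $\rho$ and has the $\mathrm{Gamma}(N)$ law. The measure induced by the Bures metric is $\mathrm{BH}_n$.

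For $\kappa\in[0,\infty)^n$ and a positive definite matrix $A$ with eigenvalues $x_i$, define

$$
S_\kappa(A)=\frac{\det[x_i^{\,j-1+\kappa_j}]_{i,j=1}^n}{\Delta(x)},\qquad
D(\kappa)=S_\kappa(\mathbb 1)=\prod_{i<j}\frac{j-i+\kappa_j-\kappa_i}{j-i}, \tag{3}
$$

with limits taken when eigenvalues coincide. The function $S_\kappa$ is homogeneous of degree $|\kappa|=\sum_j\kappa_j$. It vanishes identically if $D(\kappa)=0$.

Let $e_k$ be the $k$th unit vector. Expanding the determinant gives

$$
(\operatorname{tr}A^s)\,S_\kappa(A)=\sum_{k=1}^nS_{\kappa+se_k}(A),\qquad
(\operatorname{tr}A^s)^r=\sum_{|p|=r}\frac{r!}{p!}\,S_{sp}(A). \tag{4}
$$

The second identity follows from the first because $S_0=1$. In it, $p$ runs over vectors of $n$ nonnegative integers, and $p!=\prod_jp_j!$.

We use one classical result, the product formula for the spherical functions of $GL_n(\mathbb C)$ [14,20]. For positive definite $A,B$ and the normalized Haar measure on $U(n)$,

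$$
D(\kappa)\int S_\kappa\big(\sqrt A\,UBU^\dagger\sqrt A\big)\,dU=S_\kappa(A)S_\kappa(B). \tag{5}
$$

As shown in Appendix A, both ensembles satisfy $\langle S_\kappa(\rho)\rangle=D(\kappa)\phi(\kappa)$, where

$$
\begin{aligned}
\phi_{\rm HS}(\kappa)&=\frac1{(N)_{|\kappa|}}\prod_{j=1}^n(\nu+j)_{\kappa_j},\\
\phi_{\rm BH}(\kappa)&=\frac1{(N)_{|\kappa|}}\prod_{j=1}^n\big(\nu+j-\tfrac12\big)_{\kappa_j}\prod_{i<j}\frac{2\nu+i+j-1}{2\nu+i+j-1+\kappa_i+\kappa_j}.
\end{aligned}\tag{6}
$$

### A. A fixed density matrix and a random density matrix

**Theorem 1.** *Let $\sigma$ be a fixed positive definite state, and let $\rho$ be an HS or BH state. For every integer $r\ge1$, their root fidelity satisfies*

$$
\langle f^r\rangle=\sum_{|p|=r}\frac{r!}{p!}\,\phi(p/2)\,S_{p/2}(\sigma). \tag{7}
$$

*For singular $\sigma$, the right side is understood as a limit.*

*Proof.* Apply Eq. (4) with $s=1/2$ to $\sqrt\sigma\rho\sqrt\sigma$. Unitary invariance of $\rho$ and Eq. (5) give $\langle S_\kappa(\sqrt\sigma\rho\sqrt\sigma)\rangle=\phi(\kappa)S_\kappa(\sigma)$ when $D(\kappa)\neq0$. Otherwise both sides vanish. The last assertion follows from the continuity of $f$. ∎

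### B. Two random density matrices

From now on $\rho_1$ and $\rho_2$ are independent, and each is an HS or a BH state. A subscript $i$ on $m,\nu,N,\phi$ refers to $\rho_i$. We also allow $m_2=\infty$, which means $\rho_2=\mathbb 1/n$ and $\phi_2(\kappa)=n^{-|\kappa|}$.

**Theorem 2.** *For every $s>0$ and every integer $r\ge1$,*

$$
\big\langle(\operatorname{tr}\chi^s)^r\big\rangle=\sum_{|p|=r}\frac{r!}{p!}\,D(sp)\,\phi_1(sp)\,\phi_2(sp). \tag{8}
$$

*The case $s=1/2$ gives $\langle f^r\rangle$.*

*Proof.* Equation (5) gives $\langle S_\kappa(\chi)\rangle=D(\kappa)\phi_1(\kappa)\phi_2(\kappa)$. Insert this in Eq. (4). ∎

In particular, the mean root fidelity is a sum of $n$ positive terms:

$$
\langle f\rangle=\sum_{k=1}^nw_k,\qquad
w_k=\frac{(3/2)_{k-1}(1/2)_{n-k}}{(k-1)!\,(n-k)!}\,\phi_1(e_k/2)\,\phi_2(e_k/2), \tag{9}
$$

where

$$
\phi_{\rm HS}(e_k/2)=\frac{(\nu+k)_{1/2}}{(N)_{1/2}},\qquad
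\phi_{\rm BH}(e_k/2)=\frac{(\nu+k-\frac12)_{1/2}}{(N)_{1/2}}\prod_{j\ne k}\frac{2\nu+j+k-1}{2\nu+j+k-\frac12}. \tag{10}
$$

For two HS states, this is the formula of Ref. [7]. For two Bures qubits it gives $1664/(225\pi^2)$, in agreement with Ref. [9].

## III. Exact distribution for a Bures–Hall and a Hilbert–Schmidt state

The gamma functions in the two lines of Eq. (6) have arguments that differ by one half. The duplication formula therefore applies to their product, and this leads to an elementary distribution.

**Theorem 3.** *Let $\rho_1\sim\mathrm{BH}_m$ and $\rho_2\sim\mathrm{HS}_{m+\ell}$ be independent, where $m\ge n\ge2$ and $\ell\ge0$ is an integer. Put*

$$
\alpha=nm-\frac{n^2-1}2,\qquad\beta=\frac{n^2-1}2 .
$$

*(a) If $\ell=0$, the fidelity has density*

$$
p_0(\mathcal F)=\frac{\Gamma(nm)}{\Gamma(\alpha)\Gamma(\beta)}\,\mathcal F^{\alpha-1}(1-\mathcal F)^{\beta-1},\qquad0<\mathcal F<1. \tag{11}
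$$

*Moreover, the spectrum of $\sqrt\chi/\operatorname{tr}\sqrt\chi$ is independent of $\mathcal F$, and has the same law as the spectrum of an $\mathrm{HS}_{2m-n}$ state.*

*(b) For general $\ell$, the fidelity has density*

$$
p_\ell(x)=p_0(x)\sum_{k=0}^{n\ell}\langle J_k(\mathcal F)\rangle\,J_k(x). \tag{12}
$$

*Here $J_k$ are the orthonormal Jacobi polynomials for the weight $p_0$, and the coefficients are finite sums given by Eq. (8).*

*Proof.* Set $L_j=2\nu+2j-1$, so that $\sum_jL_j=2N_1$. Note also that $\alpha=N_1+\frac12$ and $N_2=\alpha+\beta+n\ell$. Apply the identity $(z)_{k/2}(z+\frac12)_{k/2}=2^{-k}(2z)_k$ with $z=L_j/2$ and with $z=N_1$. For $|p|=r$, Eq. (6) then gives

$$
\langle S_{p/2}(\chi)\rangle=\frac{(\alpha)_{r/2}}{(\alpha+\beta+n\ell)_{r/2}}\,G(p)\,M(p), \tag{13}
$$

where

$$
G(p)=\prod_j\frac{(\nu+j+p_j/2)_\ell}{(\nu+j)_\ell},\qquad
M(p)=\frac{\Pi(L+p)}{\Pi(L)}\,\frac{\prod_j(L_j)_{p_j}}{(2N_1)_r}.
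$$

Integrating out the sum of the variables in Eq. (A2), we find

$$
M(p)=C\int\Pi(y)\prod_jy_j^{L_j+p_j-1}\,dy. \tag{14}
$$

The integral is over the simplex $y_j\ge0$, $\sum_jy_j=1$, and $C$ does not depend on $p$.

(a) Since $\Pi$ is antisymmetric, the monomial in Eq. (14) may be replaced by $\det[y_i^{L_j+p_j-1}]/n!$. Now $\Delta(y_1^2,\dots,y_n^2)\Pi(y)=\Delta(y)^2$, so

$$
\det[y_i^{L_j+p_j-1}]\,\Pi(y)=S_{p/2}(\operatorname{diag}y^2)\,\Delta(y)^2\prod_jy_j^{2\nu}.
$$

Since $M(0)=1$, it follows that $M(p)=\langle S_{p/2}(\omega^2)\rangle$ with $\omega\sim\mathrm{HS}_{2m-n}$.

Let $B\sim\mathrm{Beta}(\alpha,\beta)$ be independent of $\omega$. For $\ell=0$, Eq. (13) becomes $\langle S_{p/2}(\chi)\rangle=\langle S_{p/2}(B\omega^2)\rangle$ for every $p$. By Eq. (4), all products of traces of positive integer powers have the same average for $\sqrt\chi$ and for $\sqrt B\,\omega$. These products span the symmetric polynomials in the eigenvalues, which lie in $[0,1]$. The two spectra therefore have the same law. This proves (a), because $\operatorname{tr}\omega=1$.

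(b) The polynomial $G$ has degree $n\ell$. Expand it in products of falling factorials $\prod_jp_j^{\underline{b_j}}$ with $|b|\le n\ell$. On the simplex,

$$
\sum_{|p|=r}\frac{r!}{p!}\prod_jp_j^{\underline{b_j}}\,y_j^{p_j}=r^{\underline{|b|}}\prod_jy_j^{b_j}.
$$

Equations (4), (13) and (14) thus give, for all integers $t\ge0$,

$$
\langle\mathcal F^t\rangle=\frac{(\alpha)_t}{(\alpha+\beta+n\ell)_t}\,P(t),
$$

where $P$ is a polynomial of degree at most $n\ell$. For $0\le k\le n\ell$, the moments of $x^kp_0(x)$ have the same form, with $P(t)$ replaced by

$$
(\alpha+t)_k\,(\alpha+\beta+t+k)_{n\ell-k}\big/(\alpha+\beta)_{n\ell}.
$$

These $n\ell+1$ polynomials are linearly independent, because their values at $t=-\alpha-j$, $0\le j\le n\ell$, form a nonsingular triangular matrix. Hence $p_0$ times some polynomial of degree at most $n\ell$ has the same moments as $\mathcal F$. Moments determine a finite signed measure on $[0,1]$, so this function is the density. Expanding the polynomial in the $J_k$ gives Eq. (12). ∎

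For example, when $m=n$ and $\ell=0$, the mean fidelity is exactly $\frac12+\frac1{2n^2}$.

## IV. Gaussian fluctuations in high dimension

### A. Cumulants and limit law

Let $K_r$ denote the $r$th cumulant. When $m_i/n\to\gamma_i$, we put $\delta_i=\gamma_i$ for an HS state and $\delta_i=\gamma_i-\frac12$ for a BH state, and define

$$
g_i(x)^2=\frac{x+\gamma_i-1}{\delta_i}\times
\begin{cases}1,&\text{HS},\\[2pt]\dfrac{x+2\gamma_i-2}{x+2\gamma_i-1},&\text{BH},\end{cases}
\qquad q(x)=\sqrt{\frac x{x-1}}\;g_1(x)g_2(x). \tag{15}
$$

The square roots are positive for $x>1$. The function $g_i$ is cut along $(-\infty,1-\gamma_i]$, and $\sqrt{x/(x-1)}$ along $[0,1]$. If $\gamma_2=\infty$, we set $g_2=1$ and omit the terms with $i=2$ in Eq. (19).

**Theorem 4.** *Let $\rho_1,\rho_2$ be independent HS or BH states, with $n\le m_1\le m_2\le\infty$ and $m_1<\infty$.*

*(a) For each $r\ge2$ there is a constant $C_r$, depending only on $r$, such that for $n\ge10r$,*

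$$
|K_r(f)|\le C_r\,n^{2-r}m_1^{-r}. \tag{16}
$$

*(b) There are absolute constants $c>0$ and $n_0$ such that for $n\ge n_0$,*

$$
\operatorname{Var}f\ge c\,m_1^{-2}. \tag{17}
$$

*Consequently, $(d_B^2-\langle d_B^2\rangle)/\sqrt{\operatorname{Var}d_B^2}$ has $r$th cumulant $O(n^{2-r})$, uniformly in $m_1,m_2$. It converges in distribution to a standard Gaussian along every sequence with $n\to\infty$.*

*(c) Suppose that $n\to\infty$ and $m_i/n\to\gamma_i$, with $\gamma_1<\infty$. Then $\langle f\rangle\to\mu$ and $n^2\operatorname{Var}f\to V>0$, where*

$$
\mu=\frac2\pi\int_0^1\sqrt{\frac x{1-x}}\;g_1(x)g_2(x)\,dx, \tag{18}
$$

$$
V=\oint\!\!\oint\frac{dx\,dy}{(2\pi\mathrm i)^2}\,q(x)q(y)\Bigg[\frac1{(x-y)^2}+\sum_{i:\,\rho_i\text{ is BH}}\frac1{(x+y+2\gamma_i-2)^2}-\sum_{i=1}^2\frac1{\delta_i}\Bigg]. \tag{19}
$$

*The contours are the positively oriented boundaries of the triangles $\{|\operatorname{Im}x|<k(\operatorname{Re}x+k\tau),\ \operatorname{Re}x<k+1\}$, $k=1,2$, where $\tau=\min(\gamma_1-1,1)/8$. If $\gamma_1=1$, they meet at the origin, where the integrand stays bounded.*

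The order $n^{2-r}$ is optimal, and the condition $n\to\infty$ cannot be dropped. To see this, fix $n$ and let $m\to\infty$ in Theorem 3(a). Then $2nm\,d_B^2$ converges, with all its moments, to a chi-square variable with $n^2-1$ degrees of freedom. Its standardized cumulants are $(r-1)!\,\beta^{1-r/2}$, which is of order $n^{2-r}$.

Appendix E gives the following values.

| Ensembles | Ratios | $\mu$ | $V$ |
|---|---|---|---|
| HS, HS | $\gamma_1=\gamma_2=\gamma$ | $1-\frac1{4\gamma}$ | $\frac{4\gamma-1}{32\gamma^3}$ |
| BH, HS | $\gamma_1=\gamma_2=\gamma$ | $\sqrt{1-\frac1{2\gamma}}$ | $\frac1{8\gamma^2}$ |
| BH, BH | $\gamma_1=\gamma_2=1$ | $\frac72-2\sqrt2$ | $2\sqrt2+\frac{32}{3\pi}-\frac{97}{16}$ |

Thus the mean-square Bures distance between two Bures-distributed states tends to $4\sqrt2-5$. As a check on the first row, take $n=m_1=m_2=21$. Then $4V/n^2=8.50\times10^{-4}$, while the exact variance of $d_B^2$ tabulated in Ref. [8] is $8.48\times10^{-4}$.

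### B. Proof of Theorem 4

Fix $r\ge2$, $n\ge10r$ and $s\in\{\frac12,2,3\}$, and put $X=n^{2s-1}\operatorname{tr}\chi^s$. We prove Eq. (16) with $X$ in place of $f$. The case $s=\frac12$ is part (a), and the other two cases are needed for part (b). Constants $c,C>0$ depend only on $r$. Write

$$
\Lambda=1+\min(\nu_1,n),\qquad[u]=\Lambda+|u|.
$$

The following representation is proved in Appendix B.

**Lemma 5.** *There are contours $\mathcal C_1,\dots,\mathcal C_r$, a function $Q$, and functions $\varepsilon_I$ of $(u_a)_{a\in I}$ such that, for every nonempty $J\subset\{1,\dots,r\}$,*

$$
\langle X^{|J|}\rangle=\oint\prod_{a\in J}\frac{Q(u_a)\,du_a}{2\pi\mathrm i}\prod_{I\subset J,\ |I|\ge2}(1+\varepsilon_I),\qquad u_a\in\mathcal C_a. \tag{20}
$$

*On these contours,*

$$
|Q(u)|\le\frac{C[u]}{n^2},\qquad|\varepsilon_I|\le C\Big(\max_{a\in I}[u_a]\Big)^{2-2|I|},\qquad\int_{\mathcal C_a}[u]^{-1+2/r}|du|\le Cn^{2/r}. \tag{21}
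$$

Expand the last product in Eq. (20) as a sum over families of subsets, that is, over hypergraphs on $J$. Each integral factorizes over the connected components of its hypergraph. The moment–cumulant relation therefore gives

$$
K_r(X)=\oint\prod_{a=1}^r\frac{Q(u_a)\,du_a}{2\pi\mathrm i}\sum_{\mathcal H}\prod_{I\in\mathcal H}\varepsilon_I, \tag{22}
$$

where $\mathcal H$ runs over the connected hypergraphs on $\{1,\dots,r\}$.

Replace each $I\in\mathcal H$ by a path through its elements, and share the bound on $\varepsilon_I$ among the $|I|-1$ edges. Apart from constants, an edge $\{a,b\}$ then carries at most $\max([u_a],[u_b])^{-2}\le1$. Keep only a spanning tree. Rooting it at $b$ and charging each edge to its child gives

$$
\prod_{I\in\mathcal H}|\varepsilon_I|\le C\prod_{a\ne b}[u_a]^{-2}.
$$

The geometric mean of these bounds over the $r$ choices of $b$ is $C\prod_a[u_a]^{-2+2/r}$. Hence Eq. (21) yields

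$$
|K_r(X)|\le C\big(n^{-2}n^{2/r}\big)^r=Cn^{2-2r}. \tag{23}
$$

This is Eq. (16) when $m_1/n$ is bounded. Appendix C supplies the additional factor $(n/m_1)^r$ when $m_1/n$ is large, which completes part (a).

Appendix D proves Eq. (17). The standardized cumulants of orders $r\ge3$ then tend to zero, and the Gaussian limit follows by the method of moments. Part (c) is proved in Appendix E. ∎

## V. Summary and outlook

We have extended the exact mean root fidelity of Ref. [7] to all moments and to the Bures–Hall ensemble. For a BH state and an HS state with equal environment parameters, the fidelity has a beta law in every dimension. For any two independent states from these ensembles, the squared Bures distance has Gaussian fluctuations of order $1/\min(m_1,m_2)$ as $n\to\infty$.

Two questions remain open here. Theorem 4 covers a fixed reference state only when it is maximally mixed, although Eq. (7) gives the moments for any reference state. We have also not found a closed-form density for two HS states, or for two BH states, in general dimension.

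## Appendix A: Averages of $S_\kappa$

For $l_1,\dots,l_n>0$, we have

$$
\int_{\mathbb R_+^n}\Delta(x)\prod_jx_j^{l_j-1}e^{-x_j}dx_j=\det[\Gamma(l_j+i-1)]=\Delta(l)\prod_j\Gamma(l_j), \tag{A1}
$$

$$
\int_{\mathbb R_+^n}\Pi(x)\prod_jx_j^{l_j-1}e^{-x_j}dx_j=\Pi(l)\prod_j\Gamma(l_j). \tag{A2}
$$

To obtain Eq. (A2), use Schur's identity $\Pi(x)=\operatorname{Pf}[(x_j-x_i)/(x_j+x_i)]$. For odd $n$, the matrix is bordered antisymmetrically by ones. Each variable occurs in at most one factor of each term of the Pfaffian. For independent gamma variables with parameters $l_i,l_j$, the mean of $(x_j-x_i)/(x_j+x_i)$ is $(l_j-l_i)/(l_j+l_i)$. A second use of Schur's identity gives Eq. (A2).

Now multiply the densities (2) by $S_\kappa$. One factor $\Delta(x)$ cancels, and antisymmetry allows us to replace the determinant by $n!$ times its diagonal term. For HS, apply Eq. (A1) with $l_j=\nu+j+\kappa_j$. For BH, apply Eq. (A2) with $l_j=\nu+j-\frac12+\kappa_j$. Dividing by the value at $\kappa=0$ gives $\langle S_\kappa(W)\rangle$. Since $\langle S_\kappa(W)\rangle=(N)_{|\kappa|}\langle S_\kappa(\rho)\rangle$, Eq. (6) follows.

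## Appendix B: Proof of Lemma 5

### 1. Shifts as residues

Define $\Psi(\lambda)=\Delta(\lambda)\psi_1(\lambda)\psi_2(\lambda)$, where

$$
\psi_{\rm HS}(\lambda)=\prod_j\Gamma(\lambda_j+\nu),\qquad
\psi_{\rm BH}(\lambda)=\frac{\prod_j\Gamma(\lambda_j+\nu-\frac12)}{\prod_{i<j}(\lambda_i+\lambda_j+2\nu-1)}.
$$

With $\lambda^0=(1,\dots,n)$, Eq. (8) reads

$$
\big\langle(\operatorname{tr}\chi^s)^r\big\rangle=\frac1{(N_1)_{rs}(N_2)_{rs}}\sum_{k_1,\dots,k_r}\frac{\Psi(\lambda^0+se_{k_1}+\dots+se_{k_r})}{\Psi(\lambda^0)}. \tag{B1}
$$

Next define

$$
R_\lambda(u)=\frac{h_1(u)h_2(u)}s\prod_j\frac{u+s-\lambda_j}{u-\lambda_j},\qquad h_{\rm HS}(u)=(u+\nu)_s,
$$

$$
h_{\rm BH}(u)=\big(u+\nu-\tfrac12\big)_s\,\frac{2u+2\nu-1+s}{2u+2\nu-1}\prod_j\frac{u+\lambda_j+2\nu-1}{u+\lambda_j+2\nu-1+s},
$$

$$
E(u,v)=\Big[1+\frac{s^2}{(u-v)^2-s^2}\Big]\prod_{i:\,\rho_i\text{ is BH}}\Big[1+\frac{s^2}{(u+v+2\nu_i-1)(u+v+2\nu_i-1+2s)}\Big].
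$$

If $m_2=\infty$, take $\psi_2=h_2=1$ and read $(N_2)_x$ as $n^x$. For distinct $\lambda_j$, direct substitution gives

$$
\operatorname*{Res}_{u=\lambda_k}R_\lambda(u)=\frac{\Psi(\lambda+se_k)}{\Psi(\lambda)},\qquad R_{\lambda+se_k}(u)=R_\lambda(u)E(u,\lambda_k). \tag{B2}
$$

### 2. The contours

Put $\theta=\lfloor(\Lambda-1)/(4r)\rfloor$ and $z_a=4a+\frac14-(r+1-a)\theta$. Let $\Omega_a$ be the union of

- the triangle $T_a=\{|\operatorname{Im}u|<(r+1-a)(\operatorname{Re}u-z_a),\ \operatorname{Re}u<(r+2-a)n\}$, and
- the open discs of radius $(r+1-a)/(8r)$ centered at those points of $\{1,\frac32,2,\dots\}$ that are smaller than $z_a$.

Let $\mathcal C_a=\partial\Omega_a$, positively oriented. Each $\Omega_a$ contains $1,\dots,n$. There are at most $8r$ discs, and they occur only when $\theta<4r$, in which case $\Lambda\le C$.

For $a<b$, we claim that

$$
\overline\Omega_b+s\subset\Omega_a,\qquad(\overline\Omega_b-s)\cap\mathcal C_a=\emptyset. \tag{B3}
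$$

First, $\overline T_b\pm s\subset T_a$, because $z_b-z_a\ge4+\theta$. Second, a closed disc of $\Omega_b$ shifted by $\pm s$ has its center in $\frac12\mathbb Z$ and radius at most $\frac18$. There are three cases.

- If the center exceeds $z_a$, it does so by at least $\frac14$. The disc then lies in $T_a$, whose slanted sides have slope at least $2$.
- If the center is in $[1,z_a)$, the disc lies inside a larger concentric disc of $\Omega_a$.
- Otherwise the disc misses $\overline\Omega_a$.

In each case its distance from $\mathcal C_a$ is at least $c$. This proves Eq. (B3).

For $u\in\mathcal C_a$, $v\in\mathcal C_b$, $a\ne b$ and integers $0\le j\le n$, we also have $[u]\le Cn$ and

$$
|u-v\pm s|\ge c([u]+[v]),\qquad|u-j|\ge c([u]+j),\qquad\operatorname{Re}u+\nu_i-\tfrac12\ge c(1+\nu_i+|u|). \tag{B4}
$$

For the first bound, note that the slanted sides of different triangles have different slopes. Their vertices have modulus at most $C\Lambda$, and remain at least $1+\theta\ge c\Lambda$ apart after a shift by $\pm s$. The vertical sides are at least $n$ apart, and the discs were treated above.

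For the second bound, note that the slanted sides meet the real axis at angles of at least $\pi/4$. If $\theta>8r$, then $z_a\le-\theta/2\le-c\Lambda$. If $\theta\le8r$, then $\Lambda$ and $z_a$ are bounded, and $\mathcal C_a$ stays at distance at least $c$ from the integers $0,\dots,n$.

The third bound follows from $z_a\ge4-\nu_1/4$ on the triangles and from $\operatorname{Re}u\ge\frac78$ on the discs.

Finally, $|u-z_a|\le C[u]$ on the slanted sides, and $[u]\ge n$ on the vertical side. This gives the last estimate in Eq. (21).

### 3. The integral formula

For real $\lambda$ with all entries in $\bigcap_a\Omega_a$, we claim that

$$
\sum_{k_1,\dots,k_r}\Psi(\lambda+se_{k_1}+\dots+se_{k_r})=\Psi(\lambda)\oint\prod_{a=1}^r\frac{R_\lambda(u_a)\,du_a}{2\pi\mathrm i}\prod_{a<b}E(u_a,u_b). \tag{B5}
$$

Suppose first that the $\lambda_j$ are distinct, and integrate over $u_r$. By Eq. (B3), the points $u_a\pm s$ with $a<r$ lie outside $\overline\Omega_r$. The functions $h_i$ and the BH factors of $E$ are holomorphic in $\overline\Omega_r$, since $\operatorname{Re}u+\nu_i-\frac12>0$ on every $\overline\Omega_a$. The only poles are therefore the $\lambda_k$.

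By Eq. (B2), the residue at $\lambda_k$ gives the right side of Eq. (B5) with one variable fewer and with $\lambda$ replaced by $\lambda+se_k$. By Eq. (B3), the entries of this vector lie in $\bigcap_{a<r}\Omega_a$. Induction on the number of variables proves the claim, with coinciding entries handled by continuity at each step. The same proof applies to any subfamily of the contours.

To include the normalization, define $\eta_k$ for $k\ge2$ by

$$
\log(1+\eta_k)=-\sum_{j=0}^k(-1)^{k-j}\binom kj\log\big[(N_1)_{js}(N_2)_{js}\big].
$$

Multiplicative expansions of this kind are used for cumulant bounds in Ref. [21]. Newton's difference formula gives

$$
\frac{[(N_1)_s(N_2)_s]^{|J|}}{(N_1)_{|J|s}(N_2)_{|J|s}}=\prod_{I\subset J,\ |I|\ge2}(1+\eta_{|I|}).
$$

Equations (B1) and (B5) now give Eq. (20), with

$$
Q=\frac{n^{2s-1}R_{\lambda^0}}{(N_1)_s(N_2)_s},\qquad1+\varepsilon_{\{a,b\}}=E(u_a,u_b)(1+\eta_2),\qquad\varepsilon_I=\eta_{|I|}\quad(|I|\ge3). \tag{B6}
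$$

### 4. The bounds

The $k$th derivative of $\log\Gamma(z)$ is $O(z^{1-k})$, and $N_i\ge n^2/2$ for finite $m_i$. Thus $\eta_k=O(n^{2-2k})$. By Eq. (B4), $|E(u,v)-1|\le C([u]+[v])^{-2}$. These two facts give the bound on $\varepsilon_I$.

For $Q$, write

$$
Q(u)=\frac{\hat h_1(u)\hat h_2(u)}{ns}\prod_{j=1}^n\Big(1+\frac s{u-j}\Big),\qquad\hat h_i=\frac{n^sh_i}{(N_i)_s}. \tag{B7}
$$

If $|z|,|z+1|\ge c$, then $|1+s/z|\le|1+1/z|^se^{C/|z|^2}$. Apply this with $z=u-j$. By Eq. (B4) and telescoping, the modulus of the product in Eq. (B7) is at most

$$
C\,|u/(u-n)|^s\le C([u]/n)^s.
$$

Also $|(z)_s|\le C|z|^s$ for $\operatorname{Re}z\ge c$. In $h_{\rm BH}$, the middle factor is bounded, and each factor of the last product has modulus at most $1$. Hence, for finite $m_i$,

$$
|\hat h_i(u)|\le C\Big(\frac{1+\nu_i+|u|}{m_i}\Big)^s .
$$

It follows that $|\hat h_1|\le C([u]/n)^s$ and $|\hat h_2|\le C$. Since $2s\ge1$ and $[u]\le Cn$, we obtain $|Q|\le Cn^{-1}([u]/n)^{2s}\le C[u]/n^2$. ∎

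## Appendix C: Large environments

Let $\zeta=n/m_1$. In view of Eq. (23), we may assume that $\zeta$ is below a small constant depending on $r$. Replace both $m_i$ by $m_i/t$, where $0<t\le1$, and call the resulting cumulant $K(t)$. The contours do not depend on $t$, since $\Lambda=n+1$ throughout.

Say that a function of $t$ has *size* $B$ if it can be written on $(0,1]$ as

$$
\sum_{k<r}b_kt^k+O\big(B(\zeta t)^r\big),\qquad|b_k|\le CB\zeta^k, \tag{C1}
$$

with constants depending only on $r$. Sizes multiply under products. By Cauchy's estimates, a function that is holomorphic and bounded by $CB$ on the disc $|t|\le c/\zeta$ has size $B$.

We apply this to the factors in Eq. (22).

- The function $E-1$ is holomorphic and $O(n^{-2})$ on such a disc, so it has size $n^{-2}$.
- The rational part of $h_{\rm BH}$ consists of $n+1$ factors, each equal to $1+O(1/n)$ on that disc. It has size $1$.
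- The remaining part of $\hat h_i$ is
$$
\Big(\frac{nz}{N_i}\Big)^s\,\frac{(z)_s}{z^s}\,\frac{N_i^s}{(N_i)_s},
$$
where $z=u+\nu_i$ or $z=u+\nu_i-\frac12$. The first factor is holomorphic and bounded on the disc. The functions $1/z$ and $1/N_i$ are holomorphic there, and are $O(\zeta|t|/n)$ and $O(\zeta|t|/n^2)$ respectively. Stirling's series in $1/z$ and $1/N_i$, truncated after $r$ terms for real $t$, shows that the other two factors have size $1$.
- Stirling's series also expands $\eta_k$ in powers of the $1/N_i$, starting in degree $k-1$. Thus $\eta_k$ has size $n^{2-2k}$.

So $Q$ has size $1/n$, and $\varepsilon_I$ has size $n^{2-2|I|}$. The contours have length $O(n)$, and a connected hypergraph satisfies $\sum_I(|I|-1)\ge r-1$. Therefore $K(t)$ has size $n^{2-2r}$.

It remains to show that the coefficients $b_k$ of $K(t)$ vanish. For this we fix $n,m_1,m_2$ and let $t\to0$. The spectrum $y$ of an $\mathrm{HS}_m$ or $\mathrm{BH}_m$ state has density proportional to $\varrho(y)(\prod_jy_j)^{m-n}$ on the simplex. Here $\varrho$ is integrable, independent of $m$, and comparable to $\Delta(y)^2$ near the center. The product $\prod_jy_j$ has a unique nondegenerate maximum at the center. Laplace's method gives

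$$
\big\langle\|\rho_i-\mathbb 1/n\|^{2r}\big\rangle=O(t^r).
$$

The function $X(\rho_1,\rho_2)$ is bounded, and is smooth near $(\mathbb 1/n,\mathbb 1/n)$. At that point it equals $1$, and its derivative in traceless directions is zero. Hence $\langle|X-1|^r\rangle=O(t^r)$, and so $K(t)=O(t^r)$.

All the $b_k$ in Eq. (C1) therefore vanish. Setting $t=1$ gives $|K_r(X)|\le Cn^{2-2r}\zeta^r$, which is Eq. (16) for $X$. ∎

## Appendix D: Lower bound for the variance

In this Appendix, $m,\nu,N$ refer to $\rho_1$, and all constants are absolute. Take $s=2$ if $\rho_1$ is HS and $s=3$ if it is BH. Put $Z=n^{s-1}\operatorname{tr}\rho_1^s$. This is the variable $X$ for the pair $(\rho_1,\mathbb 1/n)$, so the bound just proved gives $\operatorname{Var}Z\le C/m^2$. By the Cauchy–Schwarz inequality, it suffices to show that $|\operatorname{Cov}(f,Z)|\ge c/m^2$.

Apply Eq. (5) conditionally on the two spectra. This gives

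$$
\operatorname{Cov}(f,Z)=n^{s-1}\sum_kw_k\big[\mathcal R(e_k/2)-\mathcal R(0)\big],\qquad
\mathcal R(\kappa)=\frac{\langle S_\kappa(\rho_1)\operatorname{tr}\rho_1^s\rangle}{\langle S_\kappa(\rho_1)\rangle}. \tag{D1}
$$

We calculate $\mathcal R$ from Eqs. (4) and (6). Let $l_j$ be as in Appendix A, and put $P_k=\sum_jl_j^k$.

*HS case.* The quantity $(N+|\kappa|)_2\mathcal R(\kappa)$ is the sum of all residues of

$$
\frac{u(u+1)}2\prod_j\frac{u+2-l_j}{u-l_j}.
$$

Expansion at infinity gives $P_2+(2n-1)P_1+\frac13n(n-1)(2n-1)$. Thus $\mathcal R(0)=(m+n)/(N+1)$, and

$$
\big(N+\tfrac12\big)_2\big[\mathcal R(0)-\mathcal R(e_k/2)\big]=n-k+\tfrac14\big[1-\mathcal R(0)\big]. \tag{D2}
$$

*BH case.* The quantity $(N+|\kappa|)_3\mathcal R(\kappa)$ is the sum of the residues at $u=l_j+\frac32$ of

$$
\frac{u(u^2-\frac14)}3\prod_j\frac{u^2-(l_j-\frac32)^2}{u^2-(l_j+\frac32)^2}.
$$

This function is odd, so the sum is half the coefficient of $1/u$ at infinity. That gives $P_3+3P_1^2+2P_1$. At $\kappa=0$, we have $P_1=N$ and $P_3=N(m^2-N-\frac14)$. Thus $\mathcal R(0)=(m^2+2N+\frac74)/(N+1)_2$, and

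$$
\big(N+\tfrac12\big)_3\big[\mathcal R(0)-\mathcal R(e_k/2)\big]=\tfrac32\Big[m^2-\big(\nu+k-\tfrac14\big)^2\Big]+\tfrac{27}{32}-\tfrac34\big(N+\tfrac32\big)\mathcal R(0). \tag{D3}
$$

The right side is at least $\frac32m(n-k)-Cm/n$.

Since $nm/2\le N\le nm$, both cases give

$$
n^{s-1}\big[\mathcal R(0)-\mathcal R(e_k/2)\big]\ge\frac{c(n-k)-C}{nm^2}.
$$

The $w_k$ are positive and sum to $\langle f\rangle\le1$. Equations (9) and (10) also give $w_k\ge c/n$ for $n/4\le k\le3n/4$. Indeed, for these $k$ the first factor in Eq. (9) and each $\sqrt n\,\phi_i(e_k/2)$ are bounded below.

Inserting these estimates in Eq. (D1), we obtain $-\operatorname{Cov}(f,Z)\ge c/m^2$ for large $n$. This proves Eq. (17). ∎

## Appendix E: Limiting mean and variance

Equations (9) and (10) give $nw_k\le C\sqrt{k/(n-k+1)}$. If $k/n\to x\in(0,1)$, they also give

$$
nw_k\to\frac2\pi\sqrt{\frac x{1-x}}\;g_1(x)g_2(x).
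$$

Equation (18) follows by dominated convergence.

For the variance, take $r=2$ and $s=\frac12$ in Eq. (22), and put $u_1=nx$, $u_2=ny$. The rescaled triangles converge to those of Theorem 4, and the rescaled circles have total length $O(1/n)$. By Eq. (21), the rescaled integrand is uniformly bounded.

Away from the origin, Eq. (B7) gives $nQ(nx)\to2q(x)$. Also $n^2\eta_2\to-\frac14\sum_i1/\delta_i$, so $n^2\varepsilon_{\{1,2\}}$ converges to one quarter of the bracket in Eq. (19). Bounded convergence proves Eq. (19). The positivity of $V$ follows from Eq. (17). ∎

We now evaluate the entries of the table. Collapsing a contour onto $[0,1]$ shows that $\oint q(x)\,dx/(2\pi\mathrm i)=\mu/2$.

*Two HS states.* The function $q$ is holomorphic off $[0,1]$, and at infinity

$$
q(x)=\frac x\gamma+\text{const}+\frac{1-1/(4\gamma)}{2x}+\cdots.
$$

Enlarging both contours gives $\mu=1-1/(4\gamma)$ and $V=\mu(1-\mu)/(2\gamma)$.

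*A BH state and an HS state.* The values follow from Eq. (11), since $\langle f\rangle=(\alpha)_{1/2}/(nm)_{1/2}$ and $\langle f^2\rangle=\alpha/(nm)$.

*Two BH states with $\gamma_i=1$.* Here $g_1g_2=2x^2/(1+x)$. Separating the growth of $q$ at infinity and its pole at $-1$ gives

$$
q(x)=H(x)+\int_0^1\frac{w(t)\,dt}{x-t},\qquad H(x)=2x-1+\frac{\sqrt2}{1+x},\qquad w(t)=\frac{2t^{5/2}}{\pi(1+t)\sqrt{1-t}}.
$$

We find $\mu=2\int_0^1w=\frac72-2\sqrt2$. The kernel $(x-y)^{-2}$ in Eq. (19) contributes

$$
\int_0^1w(t)H'(t)\,dt=\frac{99}{16}-4\sqrt2 .
$$

Each of the two kernels $(x+y)^{-2}$ contributes

$$
\int_0^1w(t)\big[H'(-t)-q'(-t)\big]dt=(4-4\sqrt2)+\frac{16}{3\pi}.
$$

In this convergent integral, the two terms can be evaluated separately as Hadamard finite parts at $t=1$. The second reduces to beta integrals in $t^2$. The constant kernel contributes $-\mu^2$. Adding the contributions gives $V=2\sqrt2+\frac{32}{3\pi}-\frac{97}{16}\approx0.161$.
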